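# Shuffle the Workers Once: Sharper Rates for Decentralized SGD with Changing Topology and Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD lets every worker keep its data and communicate with only a few neighbors. In the unified analysis of Koloskova et al. (2020), the cost of heterogeneous data is proportional to the mixing time $\tau/p$ of the network. This is unavoidable when the workers are placed in the network adversarially. We show that one uniformly random placement, drawn before training, gives polynomially better rates on standard networks. The update rule and the communication cost are unchanged, and the data are arbitrary.

On convex problems, the coefficient of the heterogeneity drops from $n^2$ to $n^{3/2}$ on the ring, from $n$ to $\sqrt n$ on the torus, and to a constant on tori of dimension at least five. When the number of workers is large compared to the condition number, the mixing time also leaves the optimization term. Our analysis covers random and time-varying topologies, local updates, and non-convex objectives, where the gain depends on the effective rank of the heterogeneity. We complement it with lower bounds.

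## 1 Introduction

Training without a central server keeps data local and avoids a communication bottleneck. The basic method for this task is decentralized SGD, which alternates stochastic gradient steps with gossip averaging (Lian et al., 2017). To choose a network for it, one needs to know how sparse communication interacts with differences between the workers' data.

The reference result is Theorem 2 of Koloskova et al. (2020). Suppose that $\tau$ gossip steps contract the expected squared disagreement by a factor $1-p$. On smooth convex problems, their theorem guarantees accuracy $\epsilon$ after

$$
\mathcal O\left(\frac{\bar\sigma^2}{n\epsilon^2}+\frac{\sqrt L\,\big(\bar\zeta\,\tau/p+\bar\sigma\sqrt{\tau/p}\big)}{\epsilon^{3/2}}+\frac{L\,\tau/p}{\epsilon}\right)R_0^2 \tag{1}
$$

iterations, where $\bar\sigma$ measures noise and $\bar\zeta$ heterogeneity. Similar bounds hold in the strongly convex and non-convex cases. For a fixed symmetric gossip matrix, Takezawa et al. (2026) reduced the coefficient of $\bar\sigma$. The other two occurrences of $p$ remain in their bound, and they regard the one next to $\bar\zeta$ as a limitation of the algorithm.

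This limitation is real for the worst placement of the workers, where the local gradients line up with the slowest mode of the network. We show that most placements are much better. The difficulty is that the placement is drawn only once, so all iterates depend on it and it cannot be treated as fresh noise.

### 1.1 Contributions

- We replace the three network coefficients in (1) by parameters that are never larger in order and are often polynomially smaller (Theorem 2, Table 1). The mixing matrices may be random, time-varying and non-symmetric.
- We prove a stability estimate for exchanging two workers. On large networks it permits stepsizes far above $p/(L\tau)$, and it replaces $\tau/p$ in the last term by an effective resistance.
- We show that our heterogeneity term is optimal for constant stepsizes on every fixed symmetric gossip matrix. We also give a lower bound for the last term on rings and tori (Theorem 3).
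- In the non-convex case our bound involves the square root of an effective rank. We show that no smaller power is possible.

## 2 Related Work

Known lower bounds leave little room in (1) for adversarial placements. See Theorem 3 of Koloskova et al. (2020), the sharp transient time of Pu et al. (2022), and the bounds for local SGD of Glasgow et al. (2022) and Patel et al. (2024).

Several analyses use more information than the spectral gap. Neglia et al. (2020) study how the gradients are spread over the eigenvectors of the gossip matrix. Le Bars et al. (2023) and Dandi et al. (2022) measure heterogeneity after neighborhood averaging, but their rates retain inverse powers of $p$. For static topologies, Vogels et al. (2023) measure heterogeneity jointly with the graph and stress that non-adversarial patterns are benign. They obtain linear convergence to a neighborhood of the optimum without the spectral gap; see also Versini et al. (2026). For a fixed symmetric matrix, our noise coefficient is that of Takezawa et al. (2026).

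The closest use of a random assignment is by Wang et al. (2022), who study random groups in hierarchical SGD. We treat general gossip processes. Our proofs adapt two known ideas:

- Moving reference points built from the gradients at the optimum come from the analysis of shuffled SGD by Mishchenko et al. (2020).
- The exchange argument is a form of algorithmic stability (Hardt et al., 2016; Lei & Ying, 2020). Stability was applied to random orders by Sherman et al. (2021) and to decentralized generalization by Richards & Rebeschini (2020).

Bias correction (Tang et al., 2018) and acceleration (Kluger et al., 2026) give stronger worst-case guarantees by changing the update rule. Our subject is the plain update.

## 3 Setup

For $n\ge2$ workers we consider

$$
f^\star:=\inf_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{j=1}^nf_j(x)\Big]>-\infty,\qquad f_j(x):=\mathbb E_{\xi\sim\mathcal D_j}F_j(x,\xi).
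$$

Stochastic gradients are unbiased. The assumptions below are those of Koloskova et al. (2020), including the convexity of $F_j$ used in their appendix. In Assumption 3b we take their noise growth constant $M$ to be zero.

### 3.1 Assumptions on the objective function

**Assumption 1a.** Every $F_j(\cdot,\xi)$ is convex and $L$-smooth.

**Assumption 1b.** Every $f_j$ is $L$-smooth.

**Assumption 2.** Every $f_j$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimizer $x^\star$.

### 3.2 Assumptions on the noise

**Assumption 3a.** The following quantities are finite:

$$
\bar\zeta^2:=\frac1n\sum_j\|\nabla f_j(x^\star)\|^2,\qquad \bar\sigma^2:=\frac1n\sum_j\mathbb E\|\nabla F_j(x^\star,\xi)-\nabla f_j(x^\star)\|^2 .
$$

**Assumption 3b.** For all $x$, we have $\frac1n\sum_j\|\nabla f_j(x)\|^2\le\hat\zeta^2+P\|\nabla f(x)\|^2$. The numbers $\sigma_j^2:=\sup_x\mathbb E\|\nabla F_j(x,\xi)-\nabla f_j(x)\|^2$ have average at most $\hat\sigma^2$.

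Let $A(x)\in\mathbb R^{d\times n}$ have columns $\nabla f_j(x)-\nabla f(x)$. The *effective rank* $k$ is the least trace of a matrix $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$ and

$$
\tfrac1nA(x)^\top A(x)\preceq\big(\hat\zeta^2+P\|\nabla f(x)\|^2\big)\,\Sigma\qquad\text{for all }x. \tag{2}
$$

This definition imposes no further condition. Under Assumption 3b, the projector onto the span of the rows of all $A(x)$ satisfies (2), so $k\le n-1$. If every $f_j$ is a mixture of the same $C$ functions, as under label skew with $C$ classes, then $k\le C-1$.

### 3.3 Notation

Matrix norms are Frobenius norms. We write $J=\frac1n\mathbf 1\mathbf 1^\top$ and $J_\perp=I-J$. Node $i$ holds the iterate $x_i^{(t)}$, and $\bar x^{(t)}$ is the average over the nodes. We set

$$
R_0=\|x^{(0)}-x^\star\|,\quad F_0=f(x^{(0)})-f^\star,\quad \kappa=\frac L\mu,\quad \kappa_\epsilon=\frac{LR_0^2}{\epsilon}.
$$

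In the convex cases we bound the error of the nodes' own models,

$$
\mathcal E_t:=\frac1n\sum_i\mathbb Ef(x_i^{(t)})-f^\star\ \ge\ \mathbb Ef(\bar x^{(t)})-f^\star .
$$

## 4 Decentralized (Gossip) SGD

### 4.1 Algorithm

> **Algorithm 1** (decentralized SGD with one shuffle)
>
> 1. Draw a uniform permutation $\pi$ of $[n]$ and place worker $\pi(i)$ at node $i$. Set $x_i^{(0)}=x^{(0)}$.
> 2. For $t=0,1,\dots$, sample $W^{(t)}\sim\mathcal W^{(t)}$ and $\xi_j^{(t)}\sim\mathcal D_j$, and let every node compute
>
> $$x_i^{(t+1/2)}=x_i^{(t)}-\eta\nabla F_{\pi(i)}\big(x_i^{(t)},\xi^{(t)}_{\pi(i)}\big),\qquad x_i^{(t+1)}=\sum_lW^{(t)}_{li}\,x_l^{(t+1/2)}.$$

The matrices $W^{(t)}$ are nonnegative and doubly stochastic, and all draws are independent. Step 2 is the usual algorithm. In an overlay network, step 1 only assigns addresses and moves no data. In a physical network, it models a typical placement.

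### 4.2 New parameters of the mixing matrices

Let $\Psi_{s,t}=W^{(s)}\cdots W^{(t-1)}$, with $\Psi_{t,t}=I$, and let $\Phi_{s,t}=\Psi_{s,t}-J$. We call $\{\ell\tau,\dots,(\ell+1)\tau-1\}$ a *block*.

**Assumption 4** (expected consensus rate). There are $p\in(0,1]$ and an integer $\tau\ge1$ such that $\mathbb E\|X\Phi_{\ell\tau,(\ell+1)\tau}\|^2\le(1-p)\|XJ_\perp\|^2$ for all $X$ and $\ell\geq0$.

Equivalently, the matrix $Q_\ell:=I-\mathbb E\,\Psi_{\ell\tau,(\ell+1)\tau}\Psi_{\ell\tau,(\ell+1)\tau}^\top$ satisfies $pJ_\perp\preceq Q_\ell\preceq J_\perp$. The mixing time $K:=\tau/p$ describes the slowest direction. The average direction is described by

$$
\phi_m^2:=\sup_s\frac{\mathbb E\|\Phi_{s,s+m}\|^2}{n-1}.
$$

Our three parameters are

$$
\alpha:=\Big(\sum_{m\ge1}\phi_m^2\Big)^{1/2},\qquad \beta:=\sum_{m\ge1}\phi_m,\qquad \rho:=\tau\sup_\ell\max_i\,(Q_\ell^\dagger)_{ii}.
$$

Each $Q_\ell$ is a weighted graph Laplacian. Up to a constant factor, $\rho/\tau$ is the largest effective resistance in these graphs.

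**Proposition 1.** *Under Assumption 4, $\alpha^2\le2K$, $\beta\le3K$ and $\tau/2\le\rho\le K$. Moreover, $\beta=\mathcal O(\sqrt{\rho K})$ and $\alpha^2=\mathcal O(\rho\log(2K/\rho))$.*

## 5 Examples Covered in the Framework

### 5.1 Fixed topologies

For a symmetric $W$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, we have $\phi_m^2=\frac1{n-1}\sum_{l\ge2}\lambda_l^{2m}$. We also define

$$
\beta_W^2:=\frac1{n-1}\sum_{l\ge2}\frac{\lambda_l^2}{(1-\lambda_l)^2}\ \le\ \beta^2 .
$$

By a *torus* we mean one of fixed dimension $D$ and side length $N\ge6$, with $n=N^D$ nodes and Metropolis weights. Its eigenvalues are

$$
\lambda_\omega=\frac{1+2\sum_{a=1}^D\cos(2\pi\omega_a/N)}{2D+1},\qquad \omega\in\mathbb Z^D\cap(-N/2,N/2]^D .
$$

Thus $1-\lambda_\omega^2=\Theta(\|\omega\|^2/N^2)$, and summing over $\omega\neq0$ gives $\phi_m^2=\mathcal O(m^{-D/2}e^{-cm/N^2})$. By symmetry, $\rho=\frac1n\sum_{\omega\ne0}(1-\lambda_\omega^2)^{-1}$. This yields Table 1. For $D\le3$, the term of $\lambda_2$ alone shows that $\beta_W=\Theta(\beta)$.

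**Table 1.** Orders of the network parameters.

| Network | $\tau/p$ | $\beta$ | $\alpha$ | $\rho$ |
|---|---|---|---|---|
| ring | $n^2$ | $n^{3/2}$ | $\sqrt n$ | $n$ |
| torus, $D=2$ | $n$ | $\sqrt n$ | $\sqrt{\log n}$ | $\log n$ |
| torus, $D=3$ | $n^{2/3}$ | $n^{1/6}$ | $1$ | $1$ |
| torus, $D\ge5$ | $n^{2/D}$ | $1$ | $1$ | $1$ |

### 5.2 Sampled topologies and local updates

Proposition 1 reduces sampled topologies to a computation with expected matrices. For example, suppose each step averages over one of the two perfect matchings of an even ring, chosen at random. Then $Q_\ell$ is a quarter of the graph Laplacian. Hence $K=\Theta(n^2)$, while $\rho=\Theta(n)$ and $\beta=\mathcal O(n^{3/2})$.

If a fixed $W$ is applied only once every $\tau$ iterations, then $K$ and $\rho$ are multiplied by $\tau$. The new values of $\beta$ and $\alpha^2$ are at most $\tau(1+\beta)$ and $\tau(1+\alpha^2)$. The gains in Table 1 therefore persist under local updates.

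## 6 Convergence Result

### 6.1 Complexity Estimates (Upper Bounds)

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Under Assumption 4, for every $\epsilon>0$, Algorithm 1 with a suitable constant stepsize satisfies the guarantees below. Expectations include the draw of $\pi$.*

***Non-Convex.*** *Under Assumptions 1b and 3b, $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\epsilon$ for*

$$
T=\mathcal O\left(\frac{\hat\sigma^2}{n\epsilon^2}+\frac{\hat\zeta\min\{\sqrt k\,\beta,\ \tau/p\}+\hat\sigma\alpha}{\epsilon^{3/2}}+\frac{\tau\sqrt{P+1}}{p\,\epsilon}\right)LF_0 .
$$

***Convex.*** *Under Assumptions 1a, 2 and 3a, $\frac1T\sum_{t<T}\mathcal E_t\le\epsilon$ for*

$$
T=\mathcal O\left(\frac{\bar\sigma^2}{n\epsilon^2}+\frac{\sqrt L(\bar\zeta\beta+\bar\sigma\alpha)}{\epsilon^{3/2}}+\frac{L\chi}{\epsilon}\right)R_0^2,
$$

*where $\chi=\rho$ if $n\ge c_0\kappa_\epsilon$, and $\chi=\tau/p$ otherwise.*

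***Strongly Convex.*** *If also $\mu>0$, then a weighted average of $\mathcal E_0,\dots,\mathcal E_{T-1}$ and the distance $\frac\mu n\sum_i\mathbb E\|x_i^{(T)}-x^\star\|^2$ are both at most $\epsilon$ for*

$$
T=\mathcal O\left(\frac{\bar\sigma^2}{\mu n\epsilon}+\frac{\sqrt L(\bar\zeta\beta+\bar\sigma\alpha)}{\mu\sqrt\epsilon}+\kappa\chi\right)\log\Big(2+\frac{\mu R_0^2}\epsilon\Big),
$$

*where $\chi=\rho$ if $n\ge c_0\kappa$, and $\chi=\tau/p$ otherwise. For the distance alone, $\chi=1$ is valid for all $n$.*

*For a fixed symmetric $W$, the parameter $\beta$ can be replaced by $\beta_W$ in both convex cases.*

### 6.2 Lower Bounds

**Theorem 3.** *Consider exact gradients and any constant stepsize $\eta>0$.*

*(i) Let $W\ne J$ be fixed and symmetric with $p>0$, and let $\bar\zeta,R_0>0$. For all sufficiently small $\epsilon$, there is a convex problem on which $\mathcal E_t\le\epsilon$ requires*
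$$t=\Omega\big(\sqrt L\,\bar\zeta\beta_WR_0^2/\epsilon^{3/2}\big).$$
*For $0<\mu\le L/4$, there is a strongly convex problem on which it requires $t=\Omega\big(\frac{\sqrt L\bar\zeta\beta_W}{\mu\sqrt\epsilon}\log\frac{\mu R_0^2}\epsilon\big)$.*

*(ii) Let $64\le\kappa_\epsilon\le n$. There is a convex problem with $\bar\zeta=0$ on which, for every placement, $f(\bar x^{(t)})-f^\star\le\epsilon$ requires $t=\Omega(\kappa_\epsilon^2)$ on the ring and $t=\Omega(\kappa_\epsilon\log\kappa_\epsilon)$ on the two-dimensional torus.*

*(iii) Fix a torus and $\hat\zeta,F_0>0$. For all sufficiently small $\epsilon$, there is a smooth problem with $P=1$ on which, for every placement, $\|\nabla f(\bar x^{(t)})\|^2\le\epsilon$ requires $t=\Omega\big(LF_0\hat\zeta/(p\,\epsilon^{3/2})\big)$.*

The thresholds on $\epsilon$ do not depend on $\eta$. The problems in (ii) and (iii) may depend on $\eta$.

### 6.3 Discussion

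**Table 2.** Network coefficients in the convex rate.

| Reference | Mixing | Placement | of $\bar\zeta$ | of $\bar\sigma$ | last term |
|---|---|---|---|---|---|
| Koloskova et al. (2020) | time-varying | any | $\tau/p$ | $\sqrt{\tau/p}$ | $\tau/p$ |
| Takezawa et al. (2026) | fixed | any | $\sqrt{1-p}/p$ | $\alpha$ | $1/p$ |
| this work | time-varying | random | $\beta$ | $\alpha$ | $\chi$ |

**Role of the placement.** By Markov's inequality, all but a fraction $\delta$ of the placements have expected error at most $\epsilon/\delta$. The improvement cannot hold for every placement, by Theorem 3 of Koloskova et al. (2020). For an arbitrary fixed placement, our proofs give Theorem 2 with $\tau/p$ in place of $\alpha^2$, $\rho$ and the heterogeneity coefficient. This recovers the earlier rates, and $\chi=1$ remains valid for the distance.

**Heterogeneity terms.** Theorem 3(i) matches the convex and strongly convex upper bounds on $\mathcal E_t$. On tori with $D\le3$ we have $\sqrt n\,\beta=\Theta(1/p)$. Since $k<n$, Theorem 3(iii) rules out any power of $k$ smaller than $\sqrt k$ in the non-convex bound.

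**Optimization terms.** At $\kappa_\epsilon=n/c_0$, both bounds in Theorem 3(ii) have order $\rho\kappa_\epsilon$ and match our last convex term.

## 7 Special Cases: Highlights

**Transient times.** Treat the problem constants as fixed and ignore logarithms. In the strongly convex case, the first term dominates after $n^4$ iterations on the ring and $n^2$ on the two-dimensional torus. The sharp worst-case values $n/p^2$ are $n^5$ and $n^3$ (Pu et al., 2022). In the convex case, the bounds $n^{11}$ and $n^7$ implied by (1) become $n^9$ and $n^5$.

**No dependence on the mixing time.** On tori with $D\ge5$, all of $\alpha,\beta,\rho$ are bounded although $p\to0$. Once $n\ge c_0\kappa_\epsilon$, we obtain the rate that (1) gives for an expander.

## 8 Extensions

A single shuffle lets decentralized SGD benefit from the average mixing behavior of its network. There is no gain when all directions mix equally slowly, as in local SGD with full averaging. We have not improved the last term for non-convex objectives, or for function values when $n$ is below the thresholds of Theorem 2. Whether these thresholds are necessary remains open.

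---

# Appendix

Section A introduces notation and outlines the proof. Section B collects facts about gossip. Section C proves the main estimates, Section D tunes the stepsize, and Section E proves Theorem 3.

## A Proof of Theorem 2

### A.1 Decentralized SGD in Matrix Notation

We now write time as a subscript on matrices. Let $X_t$ and $G_t$ have the nodes' iterates and stochastic gradients as columns, so that

$$X_{t+1}=(X_t-\eta G_t)W_t.$$

The largest column norm of a matrix is denoted by $\|\cdot\|_{\max}$. The $i$-th column of $A_\pi$ is column $\pi(i)$ of $A$.

In the convex cases, translate so that $x^\star=0$. Let $S_t$ have columns $\nabla F_{\pi(i)}(0,\xi_{\pi(i)}^{(t)})$, and define

$$
H_t=G_t-S_t,\qquad Z_t=-\eta\sum_{s<t}S_s\Phi_{s,t},\qquad Y_t=X_t-Z_t .
$$

Since $Z_{t+1}=(Z_t-\eta S_tJ_\perp)W_t$, we have

$$
Y_{t+1}=(Y_t-\eta H_t-\eta S_tJ)W_t. \tag{3}
$$

Let $B_j(x)=f_j(x)-f_j(0)-\langle\nabla f_j(0),x\rangle\ge0$. These functions average to $f-f^\star$. Each worker's error on its own function is measured by

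$$
e_t:=\frac1n\sum_i\mathbb EB_{\pi(i)}(x_i^{(t)}).
$$

Let $q=1-\eta\mu/4$, $w_t=q^{-(t+1)}$ and $\Omega_T=\sum_{t<T}w_t$, and write $\operatorname{av}(a_t)=\Omega_T^{-1}\sum_{t<T}w_ta_t$. In the convex and non-convex cases we put $\mu=0$, so this is the plain average. For $a_t\ge0$, telescoping shows that

$$
a_{t+1}+b_t\le qa_t+c_t\ \text{ for all }t\quad\Longrightarrow\quad\operatorname{av}(b_t)\le a_0/\Omega_T+\operatorname{av}(c_t). \tag{4}
$$

### A.2 Proof Sketch

The sequence $Z_t$ is linear in the gradients at the optimum, so its size can be averaged over $\pi$ exactly (Lemma 6). Subtracting it gives a descent inequality for $e_t$ that holds for all $\eta\le1/(4L)$ (Lemma 7).

It remains to pass from $e_t$ to $\mathcal E_t$, which evaluates each model on the other workers' functions. For small stepsizes, all models are close to each other (Lemma 8). For larger stepsizes, we instead show that a model changes little when the worker at its node is exchanged for another one (Lemma 9).

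### A.3 How the Proof of Theorem 2 Follows

The convex and strongly convex statements follow from Lemmas 6 and 7, combined with Lemma 8 when $\chi=K$ and Lemma 9 when $\chi=\rho$. The non-convex statement follows from Lemma 10. The stepsizes are given in Section D.

## B Technical Preliminaries

### B.1 Implications of the assumptions

Multiplication by a doubly stochastic matrix does not increase the norm. Any $m$ consecutive times contain at least $\lfloor m/\tau\rfloor-1$ complete blocks. Hence, for $X$ independent of $(W_t)_{t\ge s}$,

$$
\mathbb E\|X\Phi_{s,s+m}\|^2\le\psi_m^2\,\mathbb E\|X\|^2,\qquad \psi_m^2:=(1-p)^{(\lfloor m/\tau\rfloor-1)_+}. \tag{5}
$$

Summing geometric series gives $\sum_{m\ge0}\psi_m^2\le2K$ and $\sum_{m\ge0}\psi_m\le3K$.

From $Q_\ell\succeq pJ_\perp$ and $J_\perp=Q_\ell^{1/2}(Q_\ell^\dagger)^{1/2}$ we obtain, for every $X$,

$$
\|XJ_\perp\|^2\le\frac K\tau\operatorname{tr}(XQ_\ell X^\top),\qquad \|XJ_\perp\|_{\max}^2\le\frac\rho\tau\operatorname{tr}(XQ_\ell X^\top). \tag{6}
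$$

**Proof of Proposition 1.** Taking $X=J_\perp$ in (5) gives $\phi_m\le\psi_m$, which bounds $\alpha$ and $\beta$. The bounds on $\rho$ follow from $J_\perp\preceq Q_\ell^\dagger\preceq J_\perp/p$.

For the remaining claims we use the argument of Nash (1958). Let $\ell\tau\ge s$, and let $u$ be a given row of $\Phi_{s,\ell\tau}$. It sums to zero and has $\|u\|_1\le2$. By (6),

$$\|u\|^4\le4\|u\|_\infty^2\le\frac{4\rho}\tau\,uQ_\ell u^\top.$$

By Jensen's inequality, $b_\ell:=\mathbb E\|u\|^2$ satisfies $b_{\ell+1}\le b_\ell-\frac\tau{4\rho}b_\ell^2$. So $1/b_\ell$ grows by at least $\tau/(4\rho)$ per block. Together with $\phi_m\le1$ and $\tau\le2\rho$, this gives $\phi_m^2\le24\rho/m$.

Finally, (5) gives $\phi_m\le\phi_{\lceil m/2\rceil}\psi_{\lfloor m/2\rfloor}$. Hence $\phi_m^2=\mathcal O(\min\{1,\rho/m\}\,e^{-m/(2K)})$, and summation proves both claims. ∎

**Lemma 4.** *Let $\Sigma$ be symmetric with $\Sigma\mathbf 1=0$, and let $(\Sigma^\pi)_{il}=\Sigma_{\pi(i)\pi(l)}$. For uniform $\pi$, we have $\mathbb E\Sigma^\pi=\frac{\operatorname{tr}\Sigma}{n-1}J_\perp$.*

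*Proof.* The expectation has equal diagonal entries, equal off-diagonal entries, zero row sums and trace $\operatorname{tr}\Sigma$. ∎

### B.2 Disagreement and the decrease due to gossip

**Lemma 5.** *Let $V_{t+1}=(V_t+U_t)W_t$, where all matrices are square integrable and $V_t$ is independent of $(W_s)_{s\ge t}$. Put*

$$u_t=\mathbb E\|U_t\|^2,\qquad \delta_t(V)=\mathbb E\|V_t+U_t\|^2-\mathbb E\|V_{t+1}\|^2\ge0 .$$

*If $\tau$ divides $T$ and $\eta\mu\tau\le1$, then*

$$
\operatorname{av}\big(\mathbb E\|V_tJ_\perp\|^2\big)\le8K\operatorname{av}\big(\delta_t(V)+2\tau u_t\big),\qquad
\operatorname{av}\big(\mathbb E\|V_tJ_\perp\|_{\max}^2\big)\le8\rho\operatorname{av}\big(\delta_t(V)+2\tau u_t\big).
$$

*Proof.* Fix a block $\mathcal I$ starting at $a=\ell\tau$. For each realization, the formula

$$|M|^2=\sum_{t\in\mathcal I}\big(\|M_t\|^2-\|M_tW_t\|^2\big)$$

defines a seminorm on sequences $(M_t)_{t\in\mathcal I}$. For $t\in\mathcal I$,

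$$
V_t+U_t=V_a\Psi_{a,t}+\sum_{s\in\mathcal I}\mathbb 1_{\{s\le t\}}U_s\Psi_{s,t}.
$$

By telescoping, the first sequence on the right has squared seminorm $\|V_a\|^2-\|V_a\Psi_{a,a+\tau}\|^2$. For the same reason, the sequence indexed by $s$ has seminorm at most $\|U_s\|$. Apply the triangle inequality, square, and take expectations:

$$
\mathbb E\operatorname{tr}(V_aQ_\ell V_a^\top)\le2\sum_{s\in\mathcal I}\big(\delta_s(V)+\tau u_s\big).
$$

Gossip replaces columns by convex combinations of columns. Hence $\|V_tJ_\perp\|_{\max}\le\|V_aJ_\perp\|_{\max}+\sum_{s\in\mathcal I}\|U_s\|$ for $t\in\mathcal I$. By (6) and $\tau\le2\rho$,

$$
\mathbb E\|V_tJ_\perp\|_{\max}^2\le\frac{4\rho}\tau\sum_{s\in\mathcal I}\big(\delta_s(V)+2\tau u_s\big).
$$

Within a block the weights differ by a factor of at most two. Summing with weights proves the second claim. The first follows in the same way from the other half of (6). ∎

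## C Descent Lemmas and Consensus Recursions

### C.1 Convex Cases

We use two consequences of smoothness:

$$
\mathbb E\|H_t\|^2\le2Lne_t,\qquad B_j(x)\le2B_j(y)+L\|x-y\|^2. \tag{7}
$$

The first is the standard bound for convex smooth functions, applied to each $F_j(\cdot,\xi)$. The second follows from the quadratic upper bound at $y$, Young's inequality and $\|\nabla B_j\|^2\le2LB_j$.

**Lemma 6** (size of the reference sequence). *For all $t$, we have $\mathbb E\|Z_t\|^2\le n\eta^2\Gamma$ with $\Gamma=\bar\zeta^2\beta^2+\bar\sigma^2\alpha^2$. For fixed symmetric $W$, one may replace $\beta$ by $2\beta_W$. For an arbitrary fixed placement, one may take $\Gamma=9K^2\bar\zeta^2+2K\bar\sigma^2$.*

*Proof.* Write $S_s=A_\pi+N_s$, where $A$ has columns $\nabla f_j(0)$. Then $A\mathbf 1=0$ and $\|A\|^2=n\bar\zeta^2$. Given $\pi$ and all mixing matrices, the columns of all $N_s$ are independent and centered. Lemma 4, applied to $A^\top A$, gives

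$$
\frac{\mathbb E\|Z_t\|^2}{\eta^2}=\frac{n\bar\zeta^2}{n-1}\,\mathbb E\Big\|\sum_{s<t}\Phi_{s,t}\Big\|^2+\bar\sigma^2\sum_{s<t}\mathbb E\|\Phi_{s,t}\|^2 .
$$

Minkowski's inequality proves the first claim. For symmetric $W$, use $|\sum_{m=1}^t\lambda^m|\le2|\lambda|/(1-\lambda)$ instead. For a fixed placement, bound the two parts with (5). ∎

From now on, let

$$
\nu:=\frac{2\eta\bar\sigma^2}n+L\eta^2\Gamma,\qquad \mathcal R:=\frac{R_0^2}{\eta\Omega_T}+\nu .
$$

**Lemma 7** (descent). *If $\eta\le1/(4L)$, then*

$$
\operatorname{av}\Big(e_t+\frac{\delta_t(Y)}{n\eta}\Big)\le\mathcal R,\qquad \frac\mu n\,\mathbb E\|X_T\|^2\le2\mu R_0^2e^{-\eta\mu T}+4\nu. \tag{8}
$$

*Proof.* Let $x_i,y_i,z_i$ be the columns of $X_t,Y_t,Z_t$. Given $\pi$ and the past, $S_tJ$ is centered and column $i$ of $H_t$ has mean $\nabla B_{\pi(i)}(x_i)$. Strong convexity and $B_j(z)\le\frac L2\|z\|^2$ give

$$
\langle y_i,\nabla B_{\pi(i)}(x_i)\rangle\ge B_{\pi(i)}(x_i)-\tfrac L2\|z_i\|^2+\tfrac\mu2\|y_i\|^2 .
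$$

Also, $\mathbb E\|S_tJ\|^2=\bar\sigma^2$, so $\mathbb E\|H_t+S_tJ\|^2\le4Lne_t+2\bar\sigma^2$. Put $r_t=\frac1n\mathbb E\|Y_t\|^2$. Expanding the square in (3) yields

$$
r_{t+1}+\tfrac1n\delta_t(Y)+(2\eta-4L\eta^2)e_t\le(1-\eta\mu)r_t+\eta\nu .
$$

Since $2\eta-4L\eta^2\ge\eta$, the first claim follows from (4). Unrolling gives $\mu r_T\le\mu R_0^2e^{-\eta\mu T}+\nu$. The second claim then follows from $\frac1n\mathbb E\|X_T\|^2\le2r_T+2\eta^2\Gamma$ and $\mu\le L$. ∎

**Lemma 8** (small stepsizes). *If $\eta\le1/(12LK)$ and $\tau$ divides $T$, then $\operatorname{av}(\mathcal E_t)\le9\mathcal R$.*

*Proof.* By (7), $B_{\pi(j)}(x_i)\le2B_{\pi(j)}(x_j)+L\|x_i-x_j\|^2$. Averaging over $i$ and $j$ gives

$$
\mathcal E_t\le2e_t+\frac{2L}n\mathbb E\|X_tJ_\perp\|^2\le2e_t+4\nu+\frac{4L}n\mathbb E\|Y_tJ_\perp\|^2 .
$$

Apply Lemma 5 to $V_t=Y_tJ_\perp$ and $U_t=-\eta H_tJ_\perp$. Here $\delta_t(V)=\delta_t(Y)$, and $2\tau u_t\le4\tau\eta^2Lne_t\le\eta ne_t$. By (8), the average of the last term is at most $32LK\eta\mathcal R\le3\mathcal R$. ∎

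**Lemma 9** (exchanging two workers). *Let $h=\eta T$ if $\mu=0$, and $h=4/\mu$ if $\mu>0$. Suppose that $\eta\le1/(384L\rho)$, that $n\ge48Lh$, and that $\tau$ divides $T$. Then $\operatorname{av}(\mathcal E_t)\le37\mathcal R$.*

*Proof.* Draw nodes $i,j$ independently and uniformly, and let $\pi'$ be $\pi$ with its values at $i$ and $j$ exchanged. Run the algorithm with $\pi'$, using the same mixing matrices and the same samples for each worker. Primes refer to this second run. Each run on its own has the same law and is independent of $(i,j)$.

Let $\Delta_t=X_t-X_t'$ and $s_t=\mathbb E\|\Delta_t\mathbf e_i\|^2=\mathbb E\|\Delta_t\mathbf e_j\|^2$. Since $\pi(j)=\pi'(i)$, inequality (7) gives

$$
\mathcal E_t=\mathbb EB_{\pi'(i)}(x_i^{(t)})\le2\,\mathbb EB_{\pi'(i)}(x_i'^{(t)})+Ls_t=2e_t+Ls_t. \tag{9}
$$

It remains to bound $s_t$.

*Step 1: the reference sequences.* We have $S_s-S_s'=S_s(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$, whose average over $(i,j)$ is $\frac2nS_sJ_\perp$. So $Z_t-Z_t'$ averages to $\frac2nZ_t$. As in the method of exchangeable pairs (Stein, 1986), equality of the laws of $Z_t$ and $Z_t'$ implies

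$$
\mathbb E\|Z_t-Z_t'\|^2=2\,\mathbb E\langle Z_t,Z_t-Z_t'\rangle=\frac4n\mathbb E\|Z_t\|^2\le\frac{4\nu}L. \tag{10}
$$

*Step 2: a recursion for the difference.* Put $V_t=Y_t-Y_t'$ and $C_t=H_t-H_t'$. Since $S_tJ=S_t'J$, equation (3) gives

$$V_{t+1}=(V_t-\eta C_t)W_t,\qquad V_0=0.$$

At a node $l\notin\{i,j\}$, both runs use the same function and the same sample. Averaging strong monotonicity and cocoercivity shows that

$$
\langle\Delta_t\mathbf e_l,C_t\mathbf e_l\rangle\ge\tfrac\mu2\|\Delta_t\mathbf e_l\|^2+\tfrac1{2L}\|C_t\mathbf e_l\|^2
$$

holds in expectation over the current sample. At $l\in\{i,j\}$, Young's inequality gives the same bound after subtracting $L\|\Delta_t\mathbf e_l\|^2+\frac1L\|C_t\mathbf e_l\|^2$ from the right side.

Each run is independent of $i$, so (7) gives

$$\mathbb E\|C_t\mathbf e_i\|^2\le2\,\mathbb E\|H_t\mathbf e_i\|^2+2\,\mathbb E\|H_t'\mathbf e_i\|^2\le8Le_t.$$

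The same holds for $j$. Summing over all nodes,

$$
\mathbb E\langle\Delta_t,C_t\rangle\ge\tfrac\mu2\mathbb E\|\Delta_t\|^2+\tfrac1{2L}\mathbb E\|C_t\|^2-2Ls_t-16e_t .
$$

Now $V_t=\Delta_t-(Z_t-Z_t')$. We use (10) and the two inequalities

$$
\langle Z_t-Z_t',C_t\rangle\le L\|Z_t-Z_t'\|^2+\tfrac1{4L}\|C_t\|^2,\qquad \|\Delta_t\|^2\ge\tfrac12\|V_t\|^2-\|Z_t-Z_t'\|^2 .
$$

With $a_t=\mathbb E\|V_t\|^2$, they give

$$
\mathbb E\langle V_t,C_t\rangle\ge\tfrac\mu4a_t+\tfrac1{4L}\mathbb E\|C_t\|^2-2Ls_t-16e_t-6\nu .
$$

Let $u_t=\eta^2\mathbb E\|C_t\|^2$ and $m_t=4Ls_t+32e_t+12\nu$. The stepsize condition and $\tau\le2\rho$ imply $\frac1{2\eta L}-1\ge2\tau$. Expanding $\|V_t-\eta C_t\|^2$ therefore yields

$$
a_{t+1}+\delta_t(V)+2\tau u_t+\tfrac{\eta\mu}4a_t\le qa_t+\eta m_t .
$$

It follows that

$$
\operatorname{av}\big(\delta_t(V)+2\tau u_t\big)\le\eta\operatorname{av}(m_t),\qquad \operatorname{av}(a_t)\le h\operatorname{av}(m_t). \tag{11}
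$$

The first bound comes from (4), and so does the second when $\mu>0$. When $\mu=0$, use $a_t\le\eta\sum_{s<T}m_s$.

*Step 3: the difference at one node.* Split $\Delta_t=V_tJ_\perp+V_tJ+(Z_t-Z_t')$. Every column of $V_tJ$ has squared norm at most $\|V_t\|^2/n$. By (10),

$$
s_t\le3\,\mathbb E\|V_tJ_\perp\|_{\max}^2+\frac{3a_t}n+\frac{12\nu}L .
$$

Lemma 5 and (11) now give

$$
L\operatorname{av}(s_t)\le\Big(24L\rho\eta+\frac{3Lh}n\Big)\operatorname{av}(m_t)+12\nu\le\tfrac18\operatorname{av}(m_t)+12\nu .
$$

Substituting the definition of $m_t$ and rearranging, $L\operatorname{av}(s_t)\le8\operatorname{av}(e_t)+27\nu\le35\mathcal R$. Inserting this in (9) completes the proof. ∎

### C.2 Non-convex Case

Let $g_t=\mathbb E\|\nabla f(\bar x^{(t)})\|^2$ and $\hat\Gamma=\hat\sigma^2\alpha^2+\hat\zeta^2\min\{k\beta^2,9K^2\}$.

**Lemma 10.** *If $\eta\le1/(15LK\sqrt{P+1})$, then*

$$
\operatorname{av}(g_t)\le\frac{3F_0}{\eta T}+\frac{3L\eta\hat\sigma^2}{2n}+6L^2\eta^2\hat\Gamma .
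$$

*Proof.* Let $\Xi_t=\frac1n\mathbb E\|X_tJ_\perp\|^2$. Gossip preserves the average. Smoothness, $\eta\le1/L$ and the identity $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ give

$$
\mathbb Ef(\bar x^{(t+1)})\le\mathbb Ef(\bar x^{(t)})-\frac\eta2g_t+\frac{\eta L^2}2\Xi_t+\frac{L\eta^2\hat\sigma^2}{2n}. \tag{12}
$$

To bound $\Xi_t$, let $N_s$ be the matrix of gradient noises. Put

$$\theta_s=\frac{\hat\zeta}{(\hat\zeta^2+P\|\nabla f(\bar x^{(s)})\|^2)^{1/2}},$$

with $0/0=0$, and define

$$
A_s=\theta_sA(\bar x^{(s)})_\pi,\qquad M_s=(1-\theta_s)A(\bar x^{(s)})_\pi+\big[\nabla f_{\pi(i)}(x_i^{(s)})-\nabla f_{\pi(i)}(\bar x^{(s)})\big]_{i}.
$$

Then $X_tJ_\perp=-\eta\sum_{s<t}(N_s+A_s+M_s)\Phi_{s,t}$. We bound the three sums in turn.

*Noise.* Given $\pi$ and all mixing matrices, the $N_s$ are martingale differences with conditionally independent columns. Hence

$$
\mathbb E\Big\|\sum_{s<t}N_s\Phi_{s,t}\Big\|^2\le\sum_{s<t}\sum_i\mathbb E\,\sigma_{\pi(i)}^2\|\mathbf e_i^\top\Phi_{s,t}\|^2\le n\hat\sigma^2\alpha^2 .
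$$

*Heterogeneity.* By (2), $A_s^\top A_s\preceq n\hat\zeta^2\Sigma^\pi$ holds pointwise, however the iterates depend on $\pi$. Also $\|A_s\|^2\le n\hat\zeta^2$. Lemma 4 and (5) give

$$\mathbb E\|A_s\Phi_{s,t}\|^2\le n\hat\zeta^2\min\{k\phi_{t-s}^2,\psi_{t-s}^2\}.$$

By Minkowski's inequality, the second sum has second moment at most $n\hat\zeta^2\min\{k\beta^2,9K^2\}$.

*Remainder.* Assumption 3b gives $(1-\theta_s)\|A(\bar x^{(s)})\|\le\sqrt{nP}\,\|\nabla f(\bar x^{(s)})\|$, so $\mathbb E\|M_s\|^2\le2n(Pg_s+L^2\Xi_s)$. By (5), Minkowski and Cauchy–Schwarz, the third sum has second moment at most $3K\sum_{s<t}\psi_{t-s}\mathbb E\|M_s\|^2$.

Averaging over $t$ yields

$$
\operatorname{av}(\Xi_t)\le3\eta^2\hat\Gamma+54\eta^2K^2\big(P\operatorname{av}(g_t)+L^2\operatorname{av}(\Xi_t)\big).
$$

Since $54\eta^2K^2L^2(P+1)\le\frac14$, this implies $L^2\operatorname{av}(\Xi_t)\le4L^2\eta^2\hat\Gamma+\frac13\operatorname{av}(g_t)$. Sum (12) over $t$ and insert this bound. ∎

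For a fixed placement, bounding all three sums by (5) gives the lemma with $\hat\Gamma=2K\hat\sigma^2+9K^2\hat\zeta^2$.

## D Tuning the Stepsize

Entries with a zero denominator are omitted from the minima below. In both convex cases, let $\epsilon'=\epsilon/111$ and

$$
\eta=\min\Big\{\frac1{384L\chi},\ \frac{n\epsilon'}{2\bar\sigma^2},\ \sqrt{\frac{\epsilon'}{L\Gamma}}\Big\}.
$$

Then $\nu\le2\epsilon'$. If also $R_0^2/(\eta\Omega_T)\le\epsilon'$, we get $37\mathcal R\le\epsilon$.

**Strongly convex case.** Here $\eta\Omega_T=\frac4\mu(q^{-T}-1)$, so it suffices to take

$$T\ge\frac4{\eta\mu}\log\Big(1+\frac{\mu R_0^2}{\epsilon'}\Big).$$

Rounding up to a multiple of $\tau$ adds at most $\tau\le2\chi$ iterations. If $n\ge192\kappa$, Lemma 9 applies with $\chi=\rho$. Lemma 8 always applies with $\chi=K$.

By (8), the distance is at most $10\epsilon'$. This estimate needs only $\eta\le1/(4L)$ and no rounding, so it also holds with $\chi=1$.

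**Convex case.** We may assume $\kappa_\epsilon\ge1$, since otherwise $\mathcal E_0\le\epsilon$. Let $T$ be the least multiple of $\tau$ with $\eta T\ge R_0^2/\epsilon'$. Then $Lh=L\eta T\le112\kappa_\epsilon$. Lemma 9 applies with $\chi=\rho$ when $n\ge c_0\kappa_\epsilon$, where $c_0:=48\cdot112$. Lemma 8 always applies with $\chi=K$.

**Non-convex case.** In Lemma 10, take

$$
\eta=\min\Big\{\frac1{15LK\sqrt{P+1}},\ \frac{n\epsilon}{6L\hat\sigma^2},\ \frac{\sqrt\epsilon}{5L\sqrt{\hat\Gamma}}\Big\},\qquad T=\Big\lceil\frac{6F_0}{\eta\epsilon}\Big\rceil .
$$

In each case, bounding $1/\eta$ by the sum of the three reciprocals gives the complexity in Theorem 2. ∎

## E Lower Bounds

**Proof of Theorem 3(i).** Let

$$f_j(u,y)=\frac a2u^2+\frac L2y^2+b_jy,\qquad \sum_jb_j=0,\qquad \frac1n\sum_jb_j^2=\bar\zeta^2.$$

Take $a=4e\epsilon/R_0^2$ in the convex case and $a=\mu$ in the strongly convex case. For small $\epsilon$, we have $a\le L/4$ in both cases. Start at $(R_0,R_0)/\sqrt2$ and put $\theta_l=(1-\eta L)\lambda_l$. Lemma 4 gives

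$$
\mathcal E_t=\frac{aR_0^2}4(1-\eta a)^{2t}+\frac{LR_0^2}4(1-\eta L)^{2t}+\frac{L\eta^2\bar\zeta^2}{2(n-1)}\sum_{l\ge2}\lambda_l^2\Big(\sum_{s<t}\theta_l^s\Big)^2 .
$$

Suppose $\mathcal E_t\le\epsilon$. The second term forces $\eta<2/L$, so $\eta a\le\frac12$. Since $1-z\ge e^{-2z}$ on $[0,\frac12]$, the first term forces

$$
t\ge\frac1{4\eta a}\log\frac{aR_0^2}{4\epsilon}. \tag{13}
$$

The right side tends to infinity as $\epsilon\to0$, uniformly in $\eta<2/L$. For small $\epsilon$ we thus have $|\theta_l|^t\le|\lambda_l|^t\le\frac12$ for all $l\ge2$. Also,

$$1-\theta_l\le(1-\lambda_l)\Big(1+\frac{\eta L}{1-\lambda_2}\Big).$$

The third term then forces

$$
\frac1\eta+\frac L{1-\lambda_2}\ge\bar\zeta\beta_W\sqrt{\frac L{8\epsilon}} .
$$

For small $\epsilon$, this gives $1/\eta\ge\frac14\bar\zeta\beta_W\sqrt{L/\epsilon}$. Substituting in (13) proves both claims. ∎

**Proof of Theorem 3(ii).** Let $d=1$ and $x^{(0)}=R_0$. If $\eta\ge2/L$, take $f_j=\frac L2x^2$, on which the error never decreases.

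Otherwise, give $m=\lceil32n/\kappa_\epsilon\rceil\le33n/\kappa_\epsilon$ workers the function $\frac L4x^2$, and give the others the zero function. The error is at least $2\epsilon$ as long as $\bar x^{(t)}\ge R_0/2$.

A gradient step multiplies the iterates at the $m$ marked nodes by a number in $[0,1]$ and leaves the others unchanged. Replacing this number by zero can only decrease the iterates. Hence $\bar x^{(t)}/R_0$ is at least the probability that the stationary random walk with matrix $W$ avoids all marked nodes before time $t$.

Let $\gamma_t=\sum_{s<t}(W^s)_{11}$. The expected number of visits to a given node before time $2t$ is $2t/n$. By the Markov property, that node is hit before time $t$ with probability at most $2t/(n\gamma_t)$. A union bound shows that error at most $\epsilon$ requires

$$t\ge\kappa_\epsilon\gamma_t/132.$$

The eigenvalues in Section 5.1 give $(W^{2s})_{11}=\frac1n\sum_\omega\lambda_\omega^{2s}=\Omega(s^{-D/2})$. So $\gamma_t=\Omega(\sqrt t)$ on the ring and $\gamma_t=\Omega(\log(2+t))$ for $D=2$. Solving for $t$ proves the claim. ∎

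**Proof of Theorem 3(iii).** Let $d=1$, $x^{(0)}=0$ and $g=2\sqrt\epsilon$. Let $f'=-g$ on $(-\infty,F_0/(2g)]$. After that point, let $f'$ rise to zero with slope $L/2$ and stay there. For small $\epsilon$, we have $f(0)-f^\star\le F_0$ and $g\le\hat\zeta/16$.

Write $\lambda=\lambda_2\ge\frac12$, so that $1-\lambda=\Theta(p)$, and set

$$\eta_0=\frac{512\,g(1-\lambda)}{L\hat\zeta}.$$

If $\eta\le\eta_0$, take all $f_j=f$. The gradient stays equal to $-g$ for $t\le F_0/(2\eta_0g^2)$, which is the claimed bound. If $\eta\ge2/L$, use instead $f_j=\frac L2(x-\sqrt{2F_0/L})^2$, whose gradient never shrinks along the iterates.

For $\eta_0<\eta<2/L$, we construct one fixed point for each placement. Let $v$ be the cosine eigenvector for $\lambda$, so that $|v_i|\le1$, $\sum_iv_i=0$ and $\sum_iv_i^2=n/2$. Put

$$
r=\frac{\hat\zeta}L,\qquad \theta=\frac{16g}L\le r,\qquad b=\frac{\theta(1-\lambda)}{\lambda\eta}\le\frac{\hat\zeta}{16}.
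$$

Let $\varphi$ be the piecewise linear cutoff that equals one on $[-r,r]$ and zero outside $[-2r,2r]$. Define

$$
h_i(y)=\varphi(y)\Big(g-bv_i+\frac L8v_i(y-\theta v_i)\Big).
$$

Then $\sum_ih_i=0$ and $h_i(\theta v_i)=g-bv_i$. On $[-2r,2r]$, the bracket has absolute value at most $g+b+\hat\zeta/4\le3\hat\zeta/8$. Hence $|h_i|\le\hat\zeta$, and $h_i$ is $L/2$-Lipschitz.

Assign distinct centers $c_\pi\in\{4r,8r,\dots,4r\,n!\}$ to the permutations. Take $\epsilon$ so small that $(4\,n!+2)r\le F_0/(2g)$, and set

$$
f_j'(x)=f'(x)+\sum_\pi h_{\pi^{-1}(j)}(x-c_\pi).
$$

The summands have supports with disjoint interiors. So the $f_j'$ are $L/2$-Lipschitz, average to $f'$, and satisfy Assumption 3b with $P=1$.

Under placement $\pi$, consider the state $X^\circ=c_\pi\mathbf 1^\top+\theta v^\top\ge0$. The gradient at node $i$ is $-bv_i$. Since $\lambda(\theta+\eta b)=\theta$, this state is a fixed point of the iteration. The iteration preserves the entrywise order, because $\eta L/2\le1$ and $W$ is nonnegative. From $X_0\le X^\circ$ we get $\bar x^{(t)}\le c_\pi$ for all $t$. Hence $|f'(\bar x^{(t)})|^2=4\epsilon$ for all $t$. ∎
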